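\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Proof for Gradient-Free Distributed Optimization of a Convex Sum of Non-Convex Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Pang and Hu on gradient-free optimization over directed graphs, where the local costs are Lipschitz and only their sum is convex. The theorem says that every agent converges, with probability 1 and in mean, to a minimizer of the Gaussian-smoothed cost, and it bounds the optimality gap. We measure the state of the whole network in a norm whose square drops by exactly the squared consensus error in each round of communication. One supermartingale then yields consensus, optimality and the moment bound together, so no separate consensus analysis is needed. The two background lemmas that the original proof quotes are also proved. The resulting theorem has half the original bound on the optimality gap, and allows a surplus gain that is polynomially rather than exponentially small in the number of agents.
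\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private cost functions by exchanging messages with neighbors. Pang and Hu \cite{PH} treated a setting in which the graph is directed, the agents can only evaluate their costs, and these costs need be neither smooth nor convex as long as their sum is convex. Their main result \cite[Theorem~2]{PH} is that a randomized gradient-free method converges with probability 1 and in mean. This paper derives that result from a single inequality. The simplification comes from the choice of norm, which the next subsection illustrates.

\subsection{Motivating Example}

In the method of \cite{PH}, each agent stores a decision and a surplus. Suppose two agents use equal weights, and both hold the scalar decision $a$ and surplus $b$. A round of communication with gain $\epsilon\in(0,1)$ acts by
\begin{align*}
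(a,b)\mapsto(a+\epsilon b,\,(1-\epsilon)b).
\end{align*}
The origin is fixed, but the Euclidean distance to it can grow, as it does from $(1,1)$. This obstructs the usual argument for stochastic gradient descent. On the other hand, $a+b$ is conserved and the surplus decays, so
\begin{align*}
(a+b)^2+\sum_{t\geq0}(1-\epsilon)^{2t}b^2
\end{align*}
drops by exactly $b^2$. The same recipe works on every strongly connected graph: to the square of the conserved quantity, add all the squared consensus errors that communication alone would produce from now on. With this squared norm, the usual argument applies directly to the whole network.

\subsection{Literature Review}

Surplus variables for average consensus on directed graphs are due to Cai and Ishii \cite{CI}. Xi, Wu and Khan \cite{XWK} combined them with subgradient steps. Convex sums of non-convex functions were studied by Gade and Vaidya \cite{GV}, who used Lipschitz continuity of the gradients to evaluate all of them at the network average before invoking convexity. Pang and Hu \cite{PH} joined these ideas with the Gaussian smoothing of Nesterov and Spokoiny \cite{NS}.

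The analyses in \cite{XWK,GV,PH} have two stages. First the recursion is unrolled, and convolution sums are estimated to obtain consensus. That result is then fed into an optimality estimate. In \cite{PH}, the second stage uses the Robbins--Siegmund lemma \cite{RS} with random coefficients, a further moment bound, and separate uniform integrability arguments for the iterates and for their costs. We know of no other proof of that theorem.

The tools used below are classical. Summing squares along the trajectory of a stable linear system is the standard construction of a quadratic Lyapunov function \cite{KB}. Norms adapted to the weight matrices, and coupled inequalities for the consensus and optimality errors, have been used for other distributed methods \cite{PSXN,WN}. Dividing by a convergent product to obtain a supermartingale is the device behind \cite{RS}. The use of a countable dense set of minimizers is standard for stochastic quasi-Fej\'er sequences \cite{CP}. Jerison \cite{J} used the characteristic polynomial of a stochastic matrix to bound its mixing time, and we do so in a cruder way.

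The contributions are as follows.
\begin{enumerate}
\item Regarding the proof, one inequality with deterministic coefficients (Lemma~\ref{lem:step}) replaces both the consensus theorem and the one-step lemma of \cite{PH}. The convolution estimates and the appeal to the Robbins--Siegmund lemma disappear, and the moment bound follows by taking expectations.
\item Regarding the prerequisites, the facts about smoothing and about the weight matrix, which \cite{PH} quotes without proof, are proved here (Lemmas~\ref{lem:smooth} and~\ref{lem:W}). No eigenvalue perturbation theory is used. A reader who grants these facts needs only the text from \eqref{eq:split} to the end of the proof of Theorem~\ref{thm:main}.
\item Regarding the statement, the bound on the optimality gap is halved, and the admissible range of the gain $\epsilon$ is enlarged.
\end{enumerate}

Sec.~\ref{sec:problem} sets up the problem, Sec.~\ref{sec:main} recalls the method and proves its convergence, and Sec.~\ref{sec:conclusion} concludes. The method is unchanged, so we refer to \cite{PH} for simulations.

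\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ stand for the usual vector norms and the operator norms they induce. The all-ones vector is $\one$, and `a.s.' means with probability 1.

\section{Problem Formulation}\label{sec:problem}

This section recalls the setting of \cite{PH} and the properties of Gaussian smoothing.

\subsection{Problem Definition}

The agents $\mathcal{V}=\{1,\ldots,n\}$, $n\geq2$, are the vertices of a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with a loop at every vertex. An edge $(j,i)\in\mathcal{E}$ means that $j$ can send to $i$. The goal is to solve
\begin{align*}
\min_{x\in\mathbb{R}^m} f(x)=\sum_{i=1}^n f_i(x)
\end{align*}
under two assumptions.

\begin{Assumption}\label{as:graph}
Every agent can be reached from every other along a directed path in $\mathcal{G}$.
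\end{Assumption}

\begin{Assumption}\label{as:cost}
The sum $f$ is convex, and every $f_i$ is $\hat D$-Lipschitz on $\mathbb{R}^m$.
\end{Assumption}

\subsection{Preliminaries}

Fix $\mu>0$, and let $\zeta$ be a standard Gaussian vector in $\mathbb{R}^m$. The smoothed costs and the gradient-free oracles are
\begin{align*}
f_{i,\mu}(x)=\E[f_i(x+\mu\zeta)],\qquad f_\mu=\sum_{i=1}^nf_{i,\mu},\qquad
g^i_\mu(x,\zeta)=\frac{f_i(x+\mu\zeta)-f_i(x)}{\mu}\,\zeta.
\end{align*}
As in \cite{PH}, the sets $\mathcal{X}^\star$ and $\mathcal{X}^\star_\mu$ of minimizers of $f$ and $f_\mu$ are taken to be non-empty. The minimum values are $f^\star$ and $f^\star_\mu$.

\begin{Lemma}\label{lem:smooth}
(cf.\ \cite{NS}) Under Assumption~\ref{as:cost},
\begin{enumerate}
\item $f_\mu$ is convex, and $f\leq f_\mu\leq f+n\sqrt m\mu\hat D$;
\item $\nabla f_{i,\mu}(x)=\E[g^i_\mu(x,\zeta)]$, and this gradient is Lipschitz with constant $\hat L=\sqrt m\hat D/\mu$;
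\item $\E[\|g^i_\mu(x,\zeta)\|^2]\leq m(m+2)\hat D^2$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
The function $f_\mu$ is an average of translates of $f$, hence convex. The lower bound is Jensen's inequality, and the upper bound follows from $\E[\|\zeta\|]\leq\sqrt m$. Differentiating the Gaussian kernel under the integral gives $\nabla f_{i,\mu}(x)=\mu^{-1}\E[f_i(x+\mu\zeta)\zeta]$. This yields part (2), because $\E[\zeta]=0$ and $f_i$ is $\hat D$-Lipschitz. Finally, $\|g^i_\mu(x,\zeta)\|\leq\hat D\|\zeta\|^2$ and $\E[\|\zeta\|^4]=m(m+2)$.
\end{Proof}

\section{Main Results}\label{sec:main}

We first describe the method of \cite{PH}, and then prove that it converges.

\subsection{Randomized Gradient-Free DGD Method}

Let $W_r$ be row-stochastic and $W_c$ column-stochastic, each with a positive $(i,j)$ entry exactly when $(j,i)\in\mathcal{E}$. Agent $i$ holds a decision $x^i_k\in\mathbb{R}^m$ and a surplus $y^i_k\in\mathbb{R}^m$. Let $\theta_k\in\mathbb{R}^{2n\times m}$ have rows $x^1_k,\ldots,x^n_k,y^1_k,\ldots,y^n_k$. The update is
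\begin{align}\label{eq:update}
\theta_{k+1}=W\theta_k-\alpha_kg_k,\qquad
W=\begin{bmatrix}W_r&\epsilon I\\ I-W_r&W_c-\epsilon I\end{bmatrix},
\end{align}
where row $i\leq n$ of $g_k$ is $g^i_\mu(x^i_k,\zeta^i_k)$ and the other rows are zero. The $\zeta^i_k$ are independent standard Gaussian vectors. The initial state $\theta_0$ is deterministic, or more generally square integrable and independent of them. The deterministic step-sizes $\alpha_k\geq0$ satisfy
\begin{align}\label{eq:steps}
\sum_{k\geq0}\alpha_k=\infty,\qquad\sum_{k\geq0}\alpha_k^2<\infty.
\end{align}

By Assumption~\ref{as:graph} and the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $W_r$ and of $W_c$, and their other eigenvalues lie in the open unit disc. Let $\lambda_3$ be one of largest modulus among these others. It is the third largest eigenvalue in modulus of $W$ at $\epsilon=0$. Put
\begin{align*}
s=1-|\lambda_3|,\qquad K=\frac{4n(n-1)}{s},\qquad
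\hat\epsilon=\frac1{8nK^2}=\frac{s^2}{128n^3(n-1)^2}.
\end{align*}
We allow any gain $\epsilon\in(0,\hat\epsilon)$.

\begin{Remark}\label{rem:range}
Theorem~2 of \cite{PH} requires $\epsilon\leq\bar\epsilon=s^n/(20+8n)^n$, together with a second upper bound on $\epsilon$. All such gains are covered, because $\bar\epsilon<\hat\epsilon$. Indeed, $s^n\leq s^2$ and $128n^3(n-1)^2<(20+8n)^n$. For $n=2,3,4$ the latter reads $1024<36^2$, $13824<44^3$ and $73728<52^4$, and for $n\geq5$ its right side exceeds $(8n)^5$.
\end{Remark}

\subsection{Convergence Analysis}

The columns of $W$ sum to one, so $W$ maps $\mathcal{S}=\{z\in\mathbb{C}^{2n}:\one^Tz=0\}$ into itself. The next lemma says that $W$ is stable on $\mathcal{S}$. For $\epsilon<\bar\epsilon$ it is due to Cai and Ishii \cite[Propositions~1 and~2]{CI}. We give a direct proof.

\begin{Lemma}\label{lem:W}
Under Assumption~\ref{as:graph}, if $0<\epsilon<\hat\epsilon$, then the restriction of $W$ to $\mathcal{S}$ has spectral radius less than $1$.
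\end{Lemma}
\begin{Proof}
Let $\pi$ and $v$ be the positive probability vectors with $\pi^TW_r=\pi^T$ and $W_cv=v$. We first show that
\begin{align}\label{eq:mix}
\sum_{t\geq0}\|W_r^t-\one\pi^T\|_\infty\leq K,\qquad\sum_{t\geq0}\|W_c^t-v\one^T\|_1\leq K.
\end{align}
Let $A$ be the restriction of $W_r$ to $\ker\pi^T$, which has dimension $d=n-1$, and let $N=\lceil d/s\rceil\leq n/s$. Then $\|A\|_\infty\leq1$, and the eigenvalues of $A^N$ have modulus at most $(1-s)^N\leq e^{-d}$. The Cayley--Hamilton theorem for $A^N$ gives
\begin{align*}
\|A^{Nd}\|_\infty\leq\sum_{j=1}^d\binom dje^{-dj}=(1+e^{-d})^d-1\leq e^{1/e}-1<\tfrac12.
\end{align*}
Hence $\sum_t\|A^t\|_\infty\leq2Nd\leq K/2$. Since $W_r^t-\one\pi^T=A^t(I-\one\pi^T)$ and $\|I-\one\pi^T\|_\infty\leq2$, the first bound in \eqref{eq:mix} follows. The second is the same bound for $W_c^T$.

Now suppose that $(x,y)\in\mathcal{S}$ is an eigenvector of $W$ whose eigenvalue satisfies $|\lambda|\geq1$. The first block row of the eigenvalue equation, and the sum of its two block rows, read
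\begin{align}\label{eq:eig}
(\lambda I-W_r)x=\epsilon y,\qquad(\lambda I-W_c)y=(1-\lambda)x.
\end{align}
Multiply these by $R_r=\sum_{t\geq0}\lambda^{-t-1}(W_r^t-\one\pi^T)$ and $R_c=\sum_{t\geq0}\lambda^{-t-1}(W_c^t-v\one^T)$, respectively. The left sides telescope, and $\one^Ty=-\one^Tx$, so
\begin{align}\label{eq:xy}
x=(\pi^Tx)\one+\epsilon R_ry,\qquad y=-(\one^Tx)v+(1-\lambda)R_cx.
\end{align}
In particular $x\neq0$, and we scale so that $\|x\|_\infty=1$. By \eqref{eq:mix}, both $\|R_r\|_\infty$ and $\|R_c\|_1$ are at most $K/|\lambda|$. Thus $\|y\|_1\leq n+2nK\leq3nK$, and the number $c=\pi^Tx+\epsilon\pi^TR_cx$ satisfies
\begin{align*}
\|x-c\one\|_\infty\leq3nK^2\epsilon+nK\epsilon<\tfrac12.
\end{align*}
For the mean $b=\one^Tx/n$ we therefore have $|c-b|<\frac12<|c|$. Finally, \eqref{eq:eig} gives $(\lambda-1)\pi^Tx=\epsilon\pi^Ty$. Substituting $y$ from \eqref{eq:xy} turns this into $(\lambda-1)c=-\tau b$, where $\tau=n\epsilon\pi^Tv\in(0,1)$. So $\lambda=1-\tau+\tau(c-b)/c$ has modulus less than $1$, a contradiction.
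\end{Proof}

We now define the norm. For $p\in\mathbb{R}^m$, let $Jp\in\mathbb{R}^{2n\times m}$ be the state in which every decision is $p$ and every surplus is $0$. Split a state $\theta$ with rows $\theta^1,\ldots,\theta^{2n}$ into its average and its consensus error,
\begin{align}\label{eq:split}
\bar\theta=\frac1n\sum_{i=1}^{2n}\theta^i,\qquad\tilde\theta=\theta-J\bar\theta.
\end{align}
Since $\one^TW=\one^T$ and $WJp=Jp$, the state $W\theta$ has average $\bar\theta$ and consensus error $W\tilde\theta$. The columns of $\tilde\theta$ lie in $\mathcal{S}$, so $W^t\tilde\theta$ decays geometrically by Lemma~\ref{lem:W}. Therefore
\begin{align*}
\|\theta\|_W^2=\|\bar\theta\|^2+\sum_{t\geq0}\|W^t\tilde\theta\|^2
\end{align*}
is a positive definite quadratic form. Let $\langle\cdot,\cdot\rangle_W$ be its inner product. Directly from the definition,
\begin{align}\label{eq:drop}
\|W\theta\|_W^2=\|\theta\|_W^2-\|\tilde\theta\|^2,\qquad\langle Jp,\theta\rangle_W=p^T\bar\theta.
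\end{align}

Let $\mathcal{F}_k$ be generated by $\theta_0$ and the $\zeta^i_t$ with $t<k$. Each $\theta_k$ is $\mathcal{F}_k$-measurable, and is square integrable by Lemma~\ref{lem:smooth}-(3). The following estimate is the only one we need on the iterates.

\begin{Lemma}\label{lem:step}
Under Assumptions~\ref{as:graph} and~\ref{as:cost}, let $0<\epsilon<\hat\epsilon$ and $p\in\mathcal{X}^\star_\mu$, and put
\begin{align*}
V_k=1+\|\theta_k-Jp\|_W^2,\qquad r_k=\frac12\|\tilde\theta_k\|^2+\frac{2\alpha_k}n\big(f_\mu(\bar\theta_k)-f^\star_\mu\big)\geq0.
\end{align*}
There is a deterministic constant $C\geq0$ such that, for all $k\geq0$,
\begin{align}\label{eq:step}
\E[V_{k+1}|\mathcal{F}_k]\leq(1+C\alpha_k^2)V_k-r_k.
\end{align}
\end{Lemma}
\begin{Proof}
We have $\theta_{k+1}-Jp=W(\theta_k-Jp)-\alpha_kg_k$ and $W(\theta_k-Jp)=J(\bar\theta_k-p)+W\tilde\theta_k$. Expanding the square and using \eqref{eq:drop},
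\begin{align*}
V_{k+1}=V_k-\|\tilde\theta_k\|^2-2\alpha_k(\bar\theta_k-p)^T\bar g_k-2\alpha_k\langle W\tilde\theta_k,g_k\rangle_W+\alpha_k^2\|g_k\|_W^2.
\end{align*}
By Lemma~\ref{lem:smooth}-(3) and the equivalence of norms, the last two terms together have conditional expectation at most $2M\alpha_k\|\tilde\theta_k\|+M\alpha_k^2$, for a deterministic constant $M\geq0$.

The vectors $x^i_k-\bar\theta_k$ are rows of $\tilde\theta_k$. So by Lemma~\ref{lem:smooth}-(2), $\E[\bar g_k|\mathcal{F}_k]=\frac1n\sum_i\nabla f_{i,\mu}(x^i_k)$ is within $\hat L\|\tilde\theta_k\|$ of $\frac1n\nabla f_\mu(\bar\theta_k)$. Convexity of $f_\mu$ and $\|\bar\theta_k-p\|\leq\sqrt{V_k}$ then give
\begin{align*}
(\bar\theta_k-p)^T\E[\bar g_k|\mathcal{F}_k]\geq\frac1n\big(f_\mu(\bar\theta_k)-f^\star_\mu\big)-\hat L\|\tilde\theta_k\|\sqrt{V_k}.
\end{align*}
Since $V_k\geq1$, these bounds combine to
\begin{align*}
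\E[V_{k+1}|\mathcal{F}_k]\leq(1+M\alpha_k^2)V_k-r_k-\frac12\|\tilde\theta_k\|^2+2(\hat L+M)\alpha_k\sqrt{V_k}\,\|\tilde\theta_k\|.
\end{align*}
By $-\frac12a^2+2ab\leq2b^2$, this implies \eqref{eq:step} with $C=M+2(\hat L+M)^2$.
\end{Proof}

We can now prove the main theorem, which contains \cite[Theorem~2]{PH} by Remark~\ref{rem:range}. Two textbook facts are used \cite[Chs.~11 and~13]{Wil}: a non-negative supermartingale converges a.s.\ to a finite limit, and an a.s.\ convergent sequence with bounded second moments converges in mean.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:cost}, let $\{\theta_k\}_{k\geq0}$ follow \eqref{eq:update}, with $0<\epsilon<\hat\epsilon$ and step-sizes satisfying \eqref{eq:steps}. Then there is a random vector $x^\star_\mu$ with values in $\mathcal{X}^\star_\mu$ such that, for every $i\in\mathcal{V}$,
\begin{enumerate}
\item $x^i_k\to x^\star_\mu$ with probability 1 and in mean;
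\item $\lim_{k\to\infty}\E[f(x^i_k)]$ exists, and is at most $f^\star+n\sqrt m\mu\hat D$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The products $P_k=\prod_{t<k}(1+C\alpha_t^2)$ increase to a finite limit $P$. For each $p\in\mathcal{X}^\star_\mu$, dividing \eqref{eq:step} by $P_{k+1}$ gives
\begin{align*}
\E[V_{k+1}/P_{k+1}\,|\,\mathcal{F}_k]\leq V_k/P_k-r_k/P.
\end{align*}
Thus $V_k/P_k$ is a non-negative supermartingale, and $\|\theta_k-Jp\|_W$ converges a.s. Taking expectations and summing, we also get
\begin{align}\label{eq:bounds}
\sup_{k\geq0}\E[V_k]\leq P\,\E[V_0],\qquad\E\Big[\sum_{k\geq0}r_k\Big]\leq P\,\E[V_0].
\end{align}

Let $\mathcal{Q}$ be a countable dense subset of $\mathcal{X}^\star_\mu$. With probability 1, $\sum_kr_k<\infty$ and $\|\theta_k-Jp\|_W$ converges for all $p\in\mathcal{Q}$. Fix such an outcome. Then $\theta_k$ is bounded and $\tilde\theta_k\to0$. Also $\liminf_kf_\mu(\bar\theta_k)=f^\star_\mu$, because $\sum_k\alpha_k=\infty$. Hence a subsequence of $\theta_k$ converges to $Jx^\star_\mu$ for some $x^\star_\mu\in\mathcal{X}^\star_\mu$. For $p\in\mathcal{Q}$, this subsequence identifies the limit of $\|\theta_k-Jp\|_W$ as $\|x^\star_\mu-p\|$, so
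\begin{align*}
\limsup_{k\to\infty}\|\theta_k-Jx^\star_\mu\|_W\leq2\|x^\star_\mu-p\|.
\end{align*}
Letting $p\to x^\star_\mu$ in $\mathcal{Q}$ shows that $\theta_k\to Jx^\star_\mu$. By \eqref{eq:bounds}, the second moments of $\theta_k$ are bounded, so the convergence also holds in mean. This proves part (1).

Since $f$ is Lipschitz, part (1) gives $\E[f(x^i_k)]\to\E[f(x^\star_\mu)]$. For any $x^\star\in\mathcal{X}^\star$, Lemma~\ref{lem:smooth}-(1) yields
\begin{align*}
f(x^\star_\mu)\leq f_\mu(x^\star_\mu)\leq f_\mu(x^\star)\leq f^\star+n\sqrt m\mu\hat D,
\end{align*}
which proves part (2).
\end{Proof}

\begin{Remark}
The consensus theorem \cite[Theorem~1]{PH} is now a by-product. By \eqref{eq:bounds}, $\E[\sum_k\|\tilde\theta_k\|^2]<\infty$. So $\tilde\theta_k\to0$ a.s.\ and in mean square, and $\sum_k\alpha_k\|\tilde\theta_k\|<\infty$ a.s.\ by the Cauchy--Schwarz inequality. Note also that the size of $\epsilon$ entered only through Lemma~\ref{lem:W}. Theorem~\ref{thm:main} therefore holds for every gain for which $W$ is stable on $\mathcal{S}$.
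\end{Remark}

\begin{Remark}
The proof also settles two delicate steps of \cite{PH}. First, the bound $\sup_k\E[v_k]<\infty$ is drawn there from an inequality $\E[v_{k+1}|\mathcal{F}_k]\leq(1+\eta_k)v_k-b_k+c_k$ with random, a.s.\ summable $\eta_k$ and $c_k$. These hypotheses alone do not imply it: take $v_0=1$ and $v_1=1+\eta_0$, with $\eta_0$ finite but not integrable. In \eqref{eq:step} the coefficient is deterministic, so the bound is immediate. Second, a statement that holds a.s.\ for each fixed minimizer is applied there to a random one. The countable set $\mathcal{Q}$ justifies this step.
\end{Remark}

\section{Conclusions}\label{sec:conclusion}

We have proved the convergence theorem of Pang and Hu, with a smaller optimality gap and a wider range of gains, by treating the whole network as one stochastic gradient iteration in a norm built from its weight matrix. In that norm, the decrease produced by communication absorbs the error caused by evaluating non-convex local costs at different points, up to a term of order $\alpha_k^2$. Consensus, convergence with probability 1 and convergence in mean then follow from the same supermartingale.

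\end{document}
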